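# The Power Lost by the Sample Mean Outside the Normal Model: A Sharp Lower Bound at a Single Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a location model, exact optimality of the test based on the sample mean characterizes the normal law. We determine how much power this test must lose when the law is not normal. Consider $n$ independent observations with an arbitrary error density $f$, and fix one significance level $\alpha$. For $n\ge3$, we prove that the supremum of the gap between the Neyman–Pearson power envelope and the power of the one-sided mean test is at least $c_\alpha D(f)^2$. Here $D(f)$ is the total variation distance from $f$ to the normal family, and the non-explicit constant $c_\alpha>0$ depends only on $\alpha$. No moment, shape, smoothness or completeness condition is used. The order $D(f)^2$ is attained, uniformly in $n$, by symmetric log-concave densities. For $n=2$, such a bound holds if and only if $\alpha<1/2$.

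## 1. Introduction

An optimality theorem identifies the models in which a procedure cannot be improved. Since such models rarely hold exactly, it is useful to know how quickly optimality is lost outside them. This paper answers that question for the one-sided test based on the sample mean.

Suppose that $X_1,\ldots,X_n$ are independent and identically distributed (i.i.d.) with density $f(x-\mu)$. We test $H_0:\mu=0$ against $H_1:\mu>0$ at the 5% level, rejecting for large values of $\bar X_n$. If $f$ is normal, then $\bar X_n$ is independent of the ancillary residuals $X_i-\bar X_n$, and the test is most powerful (MP) against every alternative. Vexler and Landsittel (2025, Proposition 4) use this link with ancillarity to state a converse. They assume that $f$ is symmetric and unimodal with finite variance, and that $\bar X_n$ is complete. Under these conditions, $\bar X_n$ is an MP statistic only if $f$ is normal. Their Remark 2 recommends using the principle approximately, without a quantitative claim.

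Several questions follow. Can the mean be nearly MP for a law that is far from normal? Is it enough to inspect the one level that is used in practice? Does the answer deteriorate with the sample size?

We show that, for $n\ge 3$ and any fixed level, the smallest possible worst-case loss of power at distance $\varepsilon$ from normality has exact order $\varepsilon^2$, uniformly in $n$. For $n=2$ this remains true when $\alpha<1/2$ and is false when $\alpha\ge1/2$.

**Remark 1 (Relation to earlier work).** Exact characterizations of normality by optimality of the mean are classical; see Kagan, Linnik and Rao (1973), and Eberl (1983) for the link with independence from invariant statistics. Pfanzagl (1968) characterizes exponential families by the existence of uniformly MP tests at one level for all sample sizes. Our contribution is the quantitative statement.

The closest stability results known to us concern other properties. Kagan (1970) treats $\varepsilon$-admissibility of the mean as an estimator. Mahvari and Kramer (2023), extending work of Klebanov and Yanushkyavichyus, prove linear stability of Bernstein's independence theorem in the uniform metric on characteristic functions.

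For a fixed regular $f$ with variance $\sigma^2$ and Fisher information $I$, the limiting local loss of power as $n\to\infty$ is governed by $\sigma^2I-1$. Shimizu's (1975) inequality bounds the squared total variation distance from normality by a multiple of this quantity. That gives a limiting form of our inequality, but no bound at a given $n$. We know of no earlier finite-sample bound of the present kind, even with all levels available.

Section 2 fixes the notation. Section 3 states the lower bound and the examples that delimit it. Section 4 concludes, and the Appendix contains the proofs.

## 2. Notation and preliminaries

Let $f$ be any Lebesgue probability density on $\mathbb R$. Put $P_\mu(x)=\prod_{i=1}^nf(x_i-\mu)$ and $S=\sum_iX_i$. Fix $\alpha\in(0,1)$ and a threshold $s_\alpha$ with $\Pr_0(S>s_\alpha)=\alpha$. If there are several such thresholds, any one may be used.

Write $\beta(\mu)=\Pr_\mu(S>s_\alpha)$, and let $\beta^*(\mu)$ be the power of the MP level-$\alpha$ test of $P_0$ against $P_\mu$. This benchmark may depend on $f$ and $\mu$. Define
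$$
\Delta_{n,\alpha}(f)=\sup_{\mu>0}\{\beta^*(\mu)-\beta(\mu)\},\qquad D(f)=\inf_{\gamma}\tfrac12\|f-\gamma\|,
$$
where $\gamma$ ranges over all normal densities and $\|\cdot\|$ is the $L^1$ norm. Both quantities are invariant under changes of location and scale. We write $\phi$ for the standard normal density, $u^\pm$ for positive and negative parts, and $\langle u\rangle=\min(1,|u|)$.

We use the Neyman–Pearson lemma in the form
$$
\beta^*(\mu)-\beta(\mu)=\min_{k\ge0}\left\{\int_{S<s_\alpha}(P_\mu-kP_0)^++\int_{S>s_\alpha}(P_\mu-kP_0)^-\right\}.\tag{1}
$$
Indeed, a level-$\alpha$ test $\psi$ gains at most $\int\{\psi-I(S>s_\alpha)\}(P_\mu-kP_0)$, which is at most the expression in braces in (1). Equality holds for the Neyman–Pearson test and its constant $k$. That constant satisfies $k\alpha\le\beta^*(\mu)\le1$.

## 3. A lower bound on the loss of power: examples and a characterization

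**Proposition 1.** *For every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for every $n\ge3$ and every density $f$,*
$$
\Delta_{n,\alpha}(f)\ge c_\alpha D(f)^2.\tag{2}
$$
*If $\alpha<1/2$, this also holds for $n=2$.*

Informally, if the mean test is within $\delta$ of the envelope at one level, then $f$ is within a constant times $\sqrt\delta$ of a normal density. The next result shows that the exponent cannot be lowered and that no factor growing with $n$ can be inserted. This is so even for symmetric unimodal densities with all moments.

**Proposition 2.** *Let $f_t(x)\propto\phi(x)e^{t\cos x}$. There are absolute constants $t_0,c>0$ and constants $C_\alpha$ such that, for $0<t\le t_0$, the density $f_t$ is symmetric and log-concave, and*
$$
D(f_t)\ge ct,\qquad \Delta_{n,\alpha}(f_t)\le C_\alpha t^2\quad\text{for all }n\ge2 .
$$

Define the least loss at distance $\varepsilon$ by
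$$\Psi_{n,\alpha}(\varepsilon)=\inf\{\Delta_{n,\alpha}(f):D(f)\ge\varepsilon\}.$$
In the cases covered by Proposition 1, and for $\varepsilon$ below an absolute constant, we obtain
$$
c_\alpha\varepsilon^2\le\Psi_{n,\alpha}(\varepsilon)\le C'_\alpha\varepsilon^2 .
$$
The remaining cases are true exceptions.

**Proposition 3.** *If $\alpha\ge1/2$, then $\Psi_{2,\alpha}(\varepsilon)=o(\varepsilon^2)$ as $\varepsilon\to0$. This remains true if the infimum is restricted to smooth log-concave densities.*

The reason is that a small perturbation of the normal law matters only near the boundary $S=s_\alpha$. There, a large observation must be offset by the other observations. With just one other observation and $s_\alpha\le0$, this is rare enough to hide a perturbation spread over many scales of the right tail.

Qualitative stability nevertheless holds in every case.

**Proposition 4.** *For every $\alpha\in(0,1)$ and $\varepsilon>0$, we have $\inf_{n\ge2}\Psi_{n,\alpha}(\varepsilon)>0$. In particular, if the mean test is uniformly MP for one $n\ge2$ and one level, then $f$ is normal.*

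**Example 1 (One alternative does not suffice).** Fix $\mu_1>0$ and let $f(x)\propto\phi(x)\exp\{\cos(2\pi x/\mu_1)\}$. The likelihood ratio $P_{\mu_1}/P_0$ is the same as in the normal model. Hence the mean is MP against $\mu_1$ for all $n$ and $\alpha$, although $f$ is not normal. Thus the level and the sample size can be fixed in (2), but the alternative cannot.

**Remark 2 (Method of proof).** We divide the sample into at most four blocks. Lemma 1 is an approximate Basu-type result: on the acceptance region, the sum of the slightly smoothed block totals is nearly independent of their residuals. Lemmas 2–4 deduce that the block totals are nearly normal. Lemmas 5 and 6 pass to a single observation with no loss in $n$.

Several devices are borrowed. Lemma 1 uses the identity behind Marchaud's inequality. Mixed differences are used as in the classical proofs of the Darmois–Skitovich theorem. Compactness followed by linearization is the scheme of Bianchi and Egnell (1991). Lemma 5 is a symmetrization estimate of standard type; compare Kontorovich (2025).

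## 4. Conclusion

The characterization of normality through the MP property of the mean holds for arbitrary densities and at any single level. Its stability is quadratic, uniformly in $n\ge2$, except when $n=2$ and $\alpha\ge1/2$. Our proof uses compactness and gives no numerical value for $c_\alpha$. We also leave open the exact order of $\Psi_{2,\alpha}$ in the exceptional cases.

## Appendix

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $\alpha$.

### A.1. Reduction to block totals

Let $\delta>0$ be any upper bound for $\Delta_{n,\alpha}(f)$, assumed small in terms of $\alpha$. Translate $f$ so that $s_\alpha=0$, and put $\theta=n\mu$. By (1), for each $\theta>0$ there is $k=k(\theta)\in[0,1/\alpha]$ with
$$
\int_{S<0}(P_{\theta/n}-kP_0)^++\int_{S>0}(P_{\theta/n}-kP_0)^-\le\delta.\tag{A1}
$$
This inequality persists when the data are replaced by a statistic that determines $S$. It also persists, with $C\delta$ on the right, when the densities are changed by $O(\delta)$ in $L^1$.

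Split the sample into $\ell$ blocks. Use single observations if $n\le4$, and three blocks whose sizes differ by at most one if $n\ge5$. Let $a_i$ be the fraction of the sample in block $i$, and let $f_i$ be the null density of its total. Then $a_i\ge1/5$, and $a_i\le3/7$ when $n\ge3$. The alternative shifts the vector of totals by $\theta\mathbf a$, where $\mathbf a=(a_1,\ldots,a_\ell)$.

Write $x\in\mathbb R^\ell$ as $x=s\mathbf a+v$, where $s=\sum x_i$ and $\sum v_i=0$. Normalize $dv$ so that $dx=ds\,dv$.

**Lemma 1.** *After a change of scale, $\|P_{\theta/n}-P_0\|\le1$ for $0<\theta\le1$, and there are absolutely continuous densities $g_i$ with*
$$
\|g_i-f_i\|\le C\delta,\qquad\|g_i\|_\infty\le\|g_i'\|\le C.\tag{A2}
$$
*Put $p(s,v)=\prod_ig_i(x_i)$ and $q=g_1*\cdots*g_\ell$. Then $q$ is $C$-Lipschitz, $\int_{-1}^0q\ge c$, and $q(0)\ge c$. With $m(v)=p(0,v)/q(0)$,*
$$
\sup_{s<0}\int|p(s,v)-q(s)m(v)|\,dv+\sup_{\theta>0}\Big|k(\theta)-\frac{q(-\theta)}{q(0)}\Big|\le C\sqrt\delta.\tag{A3}
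$$

*Proof.* Let $B=2/\min(\alpha,1-\alpha)$ and $A=\{P_{\theta/n}>P_0\}$. Comparing the mean test with the test $\alpha+(2/B)\{I_A-\Pr_0(A)\}$ gives
$$
\|P_{\theta/n}-P_0\|\le B\{{\Pr}_0(-\theta<S<0)+\delta\}.\tag{A4}
$$
Let $f_S$ be the null density of $S$, let $\tau_t$ denote translation by $t$, and put $\omega(w)=\sup_{0\le t\le w}\|\tau_tf_S-f_S\|$. This function is continuous and subadditive, and it increases from $0$ to $2$. Choose the scale so that $\omega(1)=\varepsilon_0:=1/(200B^2)$.

We have $\Pr_0(-\theta<S<0)\le\omega(\theta)$. Hence (A4) gives the first assertion, together with
$$
{\Pr}_0(-1<S<0)\ge\varepsilon_0/B-\delta,\qquad\|\tau_tf_i-f_i\|\le5B\{\omega(t)+\delta\}.
$$
Apply the identity $2(\tau_t-1)=(\tau_{2t}-1)-(\tau_t-1)^2$ to $f_S$. In the last term, place one difference on $f_1$ and the other on $f_2$. This yields
$$
2\omega(t)\le\omega(2t)+25B^2\{\omega(t)+\delta\}^2 .
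$$
Let $y_j=\omega(2^{-j})$. If $y_j\ge\delta$, then $2y_i\le y_{i-1}+y_i^2/(2\varepsilon_0)$ for $1\le i\le j$. This gives first $y_i\le(2/3)^i\varepsilon_0$, and then
$$
2^jy_j\le\varepsilon_0\prod_{i\ge1}\{1-\tfrac14(2/3)^i\}^{-1}\le2\varepsilon_0 .
$$
Thus $\omega(t)\le C(t+\delta)$ for $t\le1$. Convolving $f_i$ with the uniform density on $[0,\delta]$ produces $g_i$ satisfying (A2). It also gives $\int_{-1}^0q\ge c$.

By (A2), the map $s\mapsto p(s,\cdot)$ is $C$-Lipschitz into $L^1(dv)$. Indeed, $\int|\partial_sp|\,dv$ is bounded by a sum of convolutions of $|g_i'|$ with bounded densities. In particular, $q$ is $C$-Lipschitz, and so are the two functions
$$
s\mapsto\int\{p(s-\theta,v)-kp(s,v)\}^\pm\,dv .
$$
By (A1), each of them has integral at most $C\delta$ over one of the half-lines ending at $0$. Its value at $0$ is therefore at most $C\sqrt\delta$. Hence
$$
\int|p(-\theta,v)-k(\theta)p(0,v)|\,dv\le C\sqrt\delta,\qquad|q(-\theta)-k(\theta)q(0)|\le C\sqrt\delta .
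$$
Since $k\le1/\alpha$ and $\int_{-1}^0q\ge c$, we get $q(0)\ge c$, and (A3) follows. ∎

Call $(\gamma_1,\ldots,\gamma_\ell)$ a *normal system* if $\gamma_i$ is the $N(\nu_i,a_i\sigma^2)$ density for some $\nu_i$ and a common $\sigma>0$. Because
$$
\sum x_i^2/a_i=s^2+\sum v_i^2/a_i,\tag{A5}
$$
its product density factors as $q_*(s)m_*(v)$, with both factors probability densities. Put $k_*(\theta)=q_*(-\theta)/q_*(0)$.

We will use the following observation twice. A locally integrable function $H=A_1(s)+A_2(v)$ satisfies
$$
(\mathbf a\cdot\nabla)(\partial_i-\partial_j)H=0\qquad(i\ne j)\tag{A6}
$$
in the sense of distributions. If $H=\sum h_i(x_i)$ satisfies (A6) on an open box, then $a_ih_i''(x_i)=a_jh_j''(x_j)$ there. Hence the $h_i$ are polynomials of degree at most two, with a common value of $a_ih_i''$.

Translating the blocks by constants with sum zero preserves (A1)–(A3), and we do so freely.

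**Lemma 2.** *Consider any sequence of pairs $(n,f)$ with $n\ge2$ and $\delta\to0$. Along a subsequence, after such translations, $\ell$ is constant, $\mathbf a$ converges, and $(g_i)$ converges in $L^1$ to a normal system.*

*Proof. Step 1: a nonzero limit.* Let the $Z_i$ be independent with densities $g_i$. Call an interval $[j,j+1)$, $j\in\mathbb Z$, light for block $i$ if its $g_i$-mass is below $\varepsilon$. Conditioning on the other blocks shows that
$$
\Pr\Big(-1<\sum Z_j<0,\ Z_i\text{ lies in a light interval}\Big)\le2\varepsilon .
$$
At most $\varepsilon^{-\ell}$ unit cubes have no light side. Taking $\varepsilon$ to be a small constant, we find a unit cube whose intersection with $\{-1<s<0\}$ has $p$-mass at least $c$. Translate the blocks so that this cube stays in a bounded set.

Pass to a subsequence with $\ell$ constant and $\mathbf a$ convergent. By (A2) and Helly's theorem, we may assume $g_i\to\bar g_i$ in $L^1_{\rm loc}$, with $\bar g_i$ integrable and of bounded variation. We may also assume $q\to\bar q$ locally uniformly. Integrating (A3) over $s\in(-1,0)$ shows that $m$ converges in $L^1_{\rm loc}$, say to $\bar m$. Therefore
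$$
\bar p:=\prod\bar g_i(x_i)=\bar q(s)\bar m(v)\quad\text{a.e. on }\Omega=\{s<0\},
$$
and $\bar p$ has positive mass in $\Omega$.

*Step 2: its form.* Choose a point of $\Omega$ at which $\bar q$ and all the $\bar g_i$ are positive and continuous. Apply (A6) to $\log\bar p$ near that point. We obtain $\bar p=e^Q$ a.e. nearby, where $Q$ is $-\lambda\sum x_i^2/a_i$ plus an affine function.

Let $R=\bar pe^{-Q}$. By (A5), both factorizations of $\bar p$ also hold for $R$. Thus
$$
R(x)R(x+y+z)=R(x+y)R(x+z)\tag{A7}
$$
for a.e. $x$ such that the four points lie in $\Omega$. Here $(y,z)$ may be multiples of two coordinate vectors $(e_i,e_j)$, or multiples of $(\mathbf a,e_i-e_j)$, with $i\ne j$.

Let $W\neq\emptyset$ be the largest open subset of $\Omega$ on which $R=1$ a.e. If $W\ne\Omega$, some open ball in $W$ has a boundary point $x_0\in\Omega\setminus W$. If the normal to the ball at $x_0$ has two nonzero coordinates $i,j$, use the first pair of directions. If it is $\pm e_i$, use the second pair. In either case neither direction is tangent to the ball. So we can choose $y,z$ with $x_0+y$, $x_0+z$ and $x_0+y+z$ inside the ball. By (A7), $R=1$ a.e. near $x_0$, a contradiction.

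Thus $W=\Omega$. Every bounded interval is the $i$th side of a box in $\Omega$, so each $\bar g_i$ is the exponential of a quadratic on all of $\mathbb R$. Integrability forces $\lambda>0$. Hence the $\bar g_i$ are positive multiples of the members of a normal system. By (A3), $k(1)$ tends to a positive limit.

*Step 3: tightness.* Fix $i$ and take $\theta=1$. For a bounded box $K$ in the other coordinates, let $\pi_0,\pi_1$ be its probabilities before and after the shift. A normal likelihood ratio takes arbitrarily small values. We can therefore fix $K$ so that eventually $\pi_1\le k\pi_0/2$, with $\pi_0$ bounded below.

For large fixed $t$, the set $\{x_i>t\}\times K$ lies in $\{s>0\}$. Then (A1) gives $\Pr(Z_i>t)\le\frac12\Pr(Z_i>t-a_i)+o(1)$, that is,
$$
\Pr(Z_i>t)\le\Pr(t-a_i<Z_i\le t)+o(1).
$$
The limit of the right side tends to zero as $t\to\infty$. A box with $\pi_1\ge2k\pi_0$ similarly gives
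$$
\Pr(Z_i<-t-a_i)\le\Pr(-t-a_i\le Z_i<-t)+o(1).
$$
So the $g_i$ are tight, and the convergence holds in $L^1$. ∎

### A.2. The sharp rate for block totals

The next lemma prevents the error of normal approximation from escaping to the tails. Its condition (A9) is the only source of the restriction when $n=2$.

**Lemma 3.** *Along a sequence, let $g,r$ be densities, let $\gamma,\rho$ be normal densities converging to normal densities, and let $a,b,k_*$ converge to positive limits. Suppose that $0<d\to0$ and*
$$
\gamma(x-a)\rho(-x-b)=k_*\gamma(x)\rho(-x),\qquad\|g-\gamma\|+\|r-\rho\|+|k-k_*|=O(d).\tag{A8}
$$
*Put $F(x,y)=g(x-a)r(y-b)-kg(x)r(y)$ and*
$$e(x)=\int_{y<-x}F^+dy+\int_{y>-x}F^-dy,$$
*and suppose that $\int e=o(d^2)$. If*
$$
\gamma(x-a)\le Ce^{-cx}\rho(-x)\qquad(x\ge0),\tag{A9}
$$
*then $\lim_{M\to\infty}\limsup d^{-1}\int_M^\infty|g-\gamma|=0$. The same holds for $\int_{-\infty}^{-M}$ if (A9) is replaced by*
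$$
\gamma(-x)\le Ce^{-cx}\rho(x-b)\qquad(x\ge0).\tag{A10}
$$

*Proof.* Here constants may depend on the sequence, but not on $M$ unless indicated. Put $\eta=g-\gamma$ and
$$
L(x)=\frac{\gamma(x)}{\gamma(x-a)}=\frac{\rho(-x-b)}{k_*\rho(-x)}.
$$
This is a decreasing exponential. Fix $M$ large, so that $L(M)\le1$ and $\rho(-x)$ decreases on $[M,\infty)$. Let $w=w(x)=Md/\rho(-x)$, and define $T>M$ by $Tw(T)=1$. Then $T\to\infty$ along the sequence.

Suppose $M\le x\le T$ and $|x+y|<w$. Since $w\le1/x$,
$$
c\le\frac{\rho(y)}{\rho(-x)}\le C,\qquad\frac{\rho(y-b)}{k_*\rho(y)}=L(x)+O(w).\tag{A11}
$$
Set
$$
z(x)=w^{-1}\int_{|x+y|<w}\{|r-\rho|(y)+|r-\rho|(y-b)\}\,dy .
$$
Then $z(x)\le C\rho(-x)/M$. For fixed $y$, (A11) shows that every contributing $x$ has $w(x)$ comparable to $Md/\rho(y)$. Fubini's theorem therefore gives $\int_M^Tz\le Cd$.

Let $I$ be either $(-x,-x+w)$ or $(-x-w,-x)$. For large $M$, (A11) yields
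$$
\int_Ir\ge cMd,\qquad\frac{\int_Ir(y-b)\,dy}{k\int_Ir}=L(x)+O\Big(w+\frac{z(x)}{\rho(-x)}\Big).
$$
The integral of $F(x,\cdot)$ is at least $-e(x)$ on the first interval and at most $e(x)$ on the second. Hence
$$
|g(x)-L(x)g(x-a)|\le C\Big(w+\frac{z(x)}{\rho(-x)}\Big)g(x-a)+\frac{Ce(x)}d .
$$
Substituting $g=\gamma+\eta$ and using (A9), we get
$$
|\eta(x)|\le\{L(M)+C/M\}|\eta(x-a)|+C\{Md+z(x)\}e^{-cx}+Ce(x)/d .
$$
Thus $\int_M^T|\eta|\le C\{L(M)+M^{-1}+Me^{-cM}\}d+o(d)$.

For $x>T>M+1$, integrate $F(x,\cdot)$ over $(-M-1,-M)$ instead. This gives $g(x)\le\{L(M)+o(1)\}g(x-a)+C_Me(x)$, and so
$$
|\eta(x)|\le\{L(M)+o(1)\}|\eta(x-a)|+3\gamma(x-a)+C_Me(x).
$$
By (A9),
$$\int_T^\infty\gamma(x-a)\,dx\le Ce^{-cT}\rho(-T)=CMTe^{-cT}d=o(d).$$
Hence $\int_T^\infty|\eta|\le CL(M)d+o(d)$. This proves the first assertion.

For the second assertion, apply the first to $g(-x-a)$, $r(-y-b)$, $1/k$ and $1/k_*$, reflecting $\gamma$ and $\rho$ in the same way. This replaces $F(x,y)$ by $-F(-x,-y)/k$ and turns (A9) into (A10). ∎

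**Lemma 4.** *Suppose $n\ge3$, or $n=2$ and $\alpha<1/2$. For small $\delta$ there is a normal system with*
$$
\sum\|g_i-\gamma_i\|\le C\sqrt\delta,\qquad\sup_{\theta>0}|k(\theta)-k_*(\theta)|\le C\sqrt\delta,
$$
*and with $c\le\sigma\le C$ and $|\sum\nu_i|\le C$.*

*Proof.* Consider a normal system for which $d=\sum\|g_i-\gamma_i\|$ is small. Boundedness of the $g_i$ gives $\sigma\ge c$. Telescoping the convolutions then gives $\|q-q_*\|_\infty\le Cd$. Hence $q_*(0)\ge c$, which bounds $\sigma$ and $|\sum\nu_i|$ from above. By (A3), $|k-k_*|\le C(d+\sqrt\delta)$. It remains to achieve $d\le C\sqrt\delta$.

Suppose this is impossible. Then there is a sequence with $\delta\to0$ and $\sqrt\delta=o(d)$, where the normal systems are chosen so that $d$ is at most twice its infimum. By Lemma 2, we may assume that $d\to0$ and that these systems converge to a normal system $(\bar\gamma_i)$. Put
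$$
h_i=\frac{g_i-\gamma_i}{d\gamma_i}.
$$
These functions are bounded in $L^1_{\rm loc}$.

*Step 1: linearization.* On the slab $\{-1<s<0\}$, we have in $L^1$
$$
p=q_*m_*\Big\{1+d\sum h_i(x_i)\Big\}+O(d^2),\qquad p=qm+o(d).
$$
Integrating in $s$ gives $\|m-m_*\|=O(d)$. Hence $(q-q_*)(m-m_*)$ has norm $O(d^2)$ on the slab, and
$$
\sum h_i(x_i)-\frac{q-q_*}{dq_*}(s)-\frac{m-m_*}{dm_*}(v)\longrightarrow0\tag{A12}
$$
in $L^1$ on compact subsets of the slab.

*Step 2: local convergence.* Fix $i\ne j$ and a small box compactly contained in the slab. Take the mixed difference of (A12) with steps $y\mathbf a$ and $z(e_i-e_j)$, where $0<y,z<\varepsilon$ and $\varepsilon$ is small and fixed. Only $h_i$ and $h_j$ survive. The terms in $h_i$ are
$$
h_i(x_i)-h_i(x_i+a_iy)-h_i(x_i+z)+h_i(x_i+a_iy+z).
$$
Average over $y$, $z$ and all coordinates except $x_i$. The terms in $h_j$ become a bounded sequence of constants. The last three displayed terms become a bounded sequence in $W^{1,1}$. Thus $h_i$ is precompact in $L^1$ on the $i$th side of the box.

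Such sides cover $\mathbb R$, so along a subsequence $h_i\to\bar h_i$ in $L^1_{\rm loc}(\mathbb R)$. By (A12), $\sum\bar h_i(x_i)$ satisfies (A6) on the slab, which is connected. The $\bar h_i$ are therefore polynomials of degree at most two, with a common value of $a_i\bar h_i''$.

*Step 3: tails.* Apply Lemma 3 with $g=g_i$, $\gamma=\gamma_i$, $a=a_i\theta$ and $b=(1-a_i)\theta$. Take $r$ and $\rho$ to be the convolutions of the remaining $g_j$ and $\gamma_j$. Condition (A8) holds, and $\int e\le C\delta=o(d^2)$ by (A1).

If $n\ge3$, the variance of $\gamma$ is at most $3/4$ of that of $\rho$. Hence (A9) and (A10) hold with $\theta=1$.

If $n=2$, the variances are equal. Let $\nu$ be the limit of $\nu_1+\nu_2$. Then (A9) holds when $\theta/2+\nu<0$, and (A10) holds when $\theta/2+\nu>0$. The limiting sum is positive with probability $\alpha<1/2$, so $\nu<0$. We use a small $\theta$ for the right tail and a large $\theta$ for the left tail.

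*Step 4: contradiction.* Steps 2 and 3 give $(g_i-\gamma_i)/d\to\bar h_i\bar\gamma_i$ in $L^1(\mathbb R)$. In particular, $\int\bar h_i\bar\gamma_i=0$. The scores of a normal system with respect to $\nu_i$ and $\sigma$ are
$$
\frac{x-\nu_i}{a_i\sigma^2}\qquad\text{and}\qquad\frac{(x-\nu_i)^2}{a_i\sigma^3}-\frac1\sigma .
$$
Each $\bar h_i$ is a combination of these two scores at the limiting parameters. The coefficient of the second is the same for all $i$, since $a_i\bar h_i''$ is. Moving $(\nu_1,\ldots,\nu_\ell,\sigma)$ by $d$ times these coefficients gives a normal system at distance $o(d)$ from $(g_i)$. This contradicts the choice of $d$. ∎

### A.3. From a block to one observation

**Lemma 5.** *Let $U_1,\ldots,U_N$ be i.i.d. with values in $[-\infty,\infty)$, or in $(-\infty,\infty]$. Suppose $\mathrm E\langle\sum U_j-b\rangle\le\varepsilon$ for a real $b$ and a sufficiently small $\varepsilon$. Then $\mathrm E\langle U_1-\kappa\rangle\le C\varepsilon/\sqrt N$ for some real $\kappa$. The constants are absolute.*

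*Proof.* The probability that some $U_j$ is infinite is at most $\varepsilon$, so $\Pr(|U_1|=\infty)\le2\varepsilon/N$. We may therefore condition on finiteness, at the cost of doubling $\varepsilon$.

Let $V_j=U_j-U_j'$, using independent copies, and put $R^2=\sum\langle V_j\rangle^2$. Given the $|V_j|$, the Paley–Zygmund inequality gives $|\sum V_j|\ge R/2$ with probability at least $3/16$. Hence $\mathrm E\langle R\rangle\le C\,\mathrm E\langle\sum V_j\rangle\le C\varepsilon$.

The summands of $R^2$ lie in $[0,1]$. Restarting the partial sums each time they reach $1$ shows that $\Pr(R^2\ge2j)\le\Pr(R\ge1)^j\le(C\varepsilon)^j$. It follows that $\mathrm ER\le C\varepsilon$. Since $R\ge N^{-1/2}\sum\langle V_j\rangle$, we obtain $\mathrm E\langle U_1-U_1'\rangle\le C\varepsilon/\sqrt N$. Take $\kappa$ to be a suitable value of $U_1'$. ∎

**Lemma 6.** *Let $f$ be a density and $0<\tau\le K$. Suppose that for each $t\in(0,\tau]$ there is a real $\kappa_t$ with*
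$$
\int\frac{|f(x-t)-e^{tx+\kappa_t}f(x)|}{\max(1,e^{tx+\kappa_t})}\,dx\le\varepsilon\tau .
$$
*Then $D(f)\le C_K\varepsilon$.*

*Proof.* Constants here depend on $K$, and we may assume that $\varepsilon$ is small. Translate $f$ so that $\kappa_\tau=-\tau^2/2$, and put $\xi=f/\phi$. The hypothesis at $t=\tau$ reads
$$
\int|\xi(x-\tau)-\xi(x)|\min\{\phi(x),\phi(x-\tau)\}\,dx\le\varepsilon\tau .
$$
Let $\psi$ be the $\tau$-periodic function equal to $\xi$ on $[-\tau/2,\tau/2)$. Telescope $\xi-\psi$ towards this interval in steps of length $\tau$. For $y\ge0$ we have $\sum_{j\ge0}\phi(y+j\tau)\le(1+2/\tau)\phi(y)$. Applying this at the outer endpoint of each step, where $\phi$ is smaller, gives
$$
\|f-\phi\psi\|\le(\tau+2)\varepsilon.\tag{A13}
$$

Let a bar denote the average over a period. For nonnegative $\tau$-periodic $u$ we have $\int\phi u\le C\bar u$. In particular, $\bar\psi\ge c$.

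Put $b_t=e^{\kappa_t+t^2/2}$. The numerator in the hypothesis equals $\phi(x-t)|\xi(x-t)-b_t\xi(x)|$. Restricting the integral to $[0,\tau\lceil1/\tau\rceil]$ and using (A13), we get
$$
\overline{|\psi(\cdot-t)-b_t\psi|}\le C\varepsilon\max(1,b_t).
$$
Thus $|1-b_t|\bar\psi\le C\varepsilon\max(1,b_t)$, which forces $b_t\le2$. It follows that $\overline{|\psi(\cdot-t)-\psi|}\le C\varepsilon$. Averaging over $t\in(0,\tau]$ gives $\overline{|\psi-\bar\psi|}\le C\varepsilon$. Hence $\|f-\bar\psi\phi\|\le C\varepsilon$, and integrating shows that $|\bar\psi-1|\le C\varepsilon$. ∎

### Proof of Proposition 1

Since $D(f)\le1$, it suffices to prove $D(f)\le C\sqrt\delta$ for small $\delta$. For $n\le4$ the blocks are single observations, so this follows from Lemma 4 and (A2).

Let $n\ge5$, $d=\sqrt\delta$ and $0<\theta\le1$. Take the normal system of Lemma 4, and translate the blocks so that $\nu_1=0$. Put $r=g_2*g_3$, $\rho=\gamma_2*\gamma_3$ and $b=(1-a_1)\theta$. Then $\|r-\rho\|_\infty\le Cd$, $|k-k_*|\le Cd$ and $k_*\ge c$.

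Let $z$ be the full vector of observations in block 1, and let $x=x(z)$ be its translated total. Denote the null and alternative densities of $z$ by $P$ and $\tilde P$. Define
$$
F(z,s)=\tilde P(z)\,r(s-x-b)-kP(z)\,r(s-x),\qquad e(z)=\int_{s<0}F^+ds+\int_{s>0}F^-ds .
$$
By (A1), $\int e\le Cd^2$. On $\{P+\tilde P>0\}$ put
$$
G(z)=\log\frac{\tilde P(z)\,\gamma_1(x)}{P(z)\,\gamma_1(x-a_1\theta)},\qquad u=\langle G\rangle,\qquad J(x)=e^{x^2/\sigma^2}.
$$

Because $1-a_1\ge4/7$, both $\rho(s-x)$ and $\rho(s-x-b)$ are at least $c/J(x)$ for $|s|\le1$. At these points, $r/\rho=1+O(dJ)$.

Suppose that $u\ge C_1dJ(x)$, where $C_1$ is a large constant. By the identity in (A8), the logarithm of the ratio of the two terms of $F$ is
$$
G+\theta s/\sigma^2+O(dJ).
$$
For $|s|\le cu$, this has the sign of $G$ and modulus at least $u/2$. So on that interval $F$ has constant sign and $|F|\ge cu(P+\tilde P)/J$. Half of the interval contributes to $e(z)$, and therefore
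$$
e(z)\ge cu^2(P+\tilde P)/J\ge cud(P+\tilde P).
$$
In all cases, then,
$$(P+\tilde P)u\le(P+\tilde P)\min(1,C_1dJ)+Ce/d.$$
The densities of $x$ under $P$ and $\tilde P$ are within $Cd$ in $L^1$ of $\gamma_1$ and $\gamma_1(\cdot-a_1\theta)$. The integral of $J$ against either normal density is bounded, because $a_1\le3/7$. We conclude that
$$
\int(P+\tilde P)\langle G\rangle\le Cd .
$$

Write $\tilde f=f(\cdot-\theta/n)$. Up to an additive constant, $G=\sum_jU(z_j)$, where
$$
U(y)=\log\{\tilde f(y)/f(y)\}-\theta y/\sigma^2 .
$$
The block has at least $n/5$ members. Lemma 5, applied under $P$ and under $\tilde P$, gives $\kappa,\tilde\kappa$ with
$$
\int f\langle U-\kappa\rangle+\int\tilde f\langle U-\tilde\kappa\rangle\le Cd/\sqrt n .
$$
By Lemma 1, $\int\min(f,\tilde f)\ge1/2$. Hence $\langle\kappa-\tilde\kappa\rangle\le Cd/\sqrt n$, and we may take $\tilde\kappa=\kappa$.

Let $E(y)=e^{\theta y/\sigma^2+\kappa}$. Since $1-e^{-|t|}\le\langle t\rangle$, we have $|\tilde f-Ef|\le\max(\tilde f,Ef)\langle U-\kappa\rangle$. Therefore
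$$
\int\frac{|\tilde f-Ef|}{\max(1,E)}\le\frac{Cd}{\sqrt n}\qquad(0<\theta\le1).
$$
After the rescaling $y=\sigma x/\sqrt n$, this is the hypothesis of Lemma 6 with $\tau=1/(\sigma\sqrt n)\le C$, $t=\theta\tau$ and $\varepsilon=Cd$. Thus $D(f)\le C\sqrt\delta$. ∎

### Proof of Proposition 2

For bounded $h$ and $f_t\propto\phi e^{th}$, we first show that
$$
\liminf_{t\downarrow0}\frac{D(f_t)}t\ge\frac12\inf_Q\int|h-Q|\phi,\tag{A14}
$$
where $Q$ ranges over polynomials of degree at most two. In $L^1$ we have $f_t=\phi+t(h-\int h\phi)\phi+o(t)$. A normal density attaining $D(f_t)$ up to $o(t)$ is within $O(t)$ of $\phi$. Comparing distribution functions at $0$ and $1$ shows that its mean and variance are within $O(t)$ of $0$ and $1$. It therefore equals $\phi+tQ_t\phi+o(t)$ for some such polynomial $Q_t$, which proves (A14).

For $h=\cos$, the right side of (A14) is positive. Hence $D(f_t)\ge ct$ for small $t$.

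Now let $t\le1/4$. Then $(-\log f_t)''\in[3/4,5/4]$. We use the standard concentration inequality for a density $e^{-V}$ on $\mathbb R^n$ with $\nabla^2V\ge I/2$: every 1-Lipschitz $H$ satisfies $\Pr(|H-\mathrm EH|\ge u)\le2e^{-u^2/4}$ (Ledoux, 2001).

Put $Z=S/\sqrt n$, $z=s_\alpha/\sqrt n$ and $\lambda=\mu\sqrt n$. Then $|z|\le C$ and $\mathrm E_\mu Z=\lambda$. Let $R$ be $\lambda^{-1}\sum\{\cos(X_i-\mu)-\cos X_i\}$, centered under $\Pr_\mu$. It is 1-Lipschitz, and for a suitable $k$,
$$
\log\{P_\mu/(kP_0)\}=\lambda(Z-z+tR).
$$
Where $Z-z$ and $Z-z+tR$ have opposite signs, both have modulus at most $t|R|$. So (1) gives
$$
\beta^*(\mu)-\beta(\mu)\le\mathrm E_\mu\big[(e^{\lambda t|R|}-1)\,I(|Z-z|\le t|R|)\big].
$$

Let $\mathbf V$ be the vector of residuals. Let $W$ be the value of $|R|$ at the sample point with residuals $\mathbf V$ and $Z=z$. Then $\big||R|-W\big|\le|Z-z|$, so $|R|\le2W$ on the event above.

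The logarithm of the conditional density of $Z$ given $\mathbf V$ has second derivative at least $-2$. That density at any point $u$ is therefore at most $C\Pr_\mu(|Z-u|\le1\mid\mathbf V)$. Consequently,
$$
{\Pr}_\mu(|Z-z|\le2tW\mid\mathbf V)\le CtW\,{\Pr}_\mu(|Z-z|\le1+2tW\mid\mathbf V).
$$
Put $Y=1+|R|$. On the last event, $W\le2Y$ and $Z\le z+2Y$. The Cauchy–Schwarz and concentration inequalities now give
$$
\beta^*(\mu)-\beta(\mu)\le Ct^2\lambda\,\mathrm E_\mu\big[Y^2e^{4\lambda tY}I(Z\le z+2Y)\big]\le Ct^2\lambda\,e^{(C_0t^2-c_0)\lambda^2},
$$
with absolute $C_0,c_0>0$. For $t$ below an absolute constant, this is at most $C_\alpha t^2$ for all $\lambda$ and $n$. ∎

### Proof of Proposition 3

Polynomials of degree at most two form a finite-dimensional space. We can therefore fix $x_0\ge1$ such that $\int_{x>x_0}|Q|\phi\le\int_{x<x_0}|Q|\phi$ for all of them.

For large $N$, let $\chi$ be a smooth function supported in $[x_0,N]$ and equal to $1$ on $[x_0+1,N-1]$, with $0\le\chi\le1$ and $|\chi'|\le2$. Put
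$$
\eta(x)=\chi(x)/x,\qquad h=\eta/\phi,\qquad f_t\propto\phi e^{th}.
$$
Below, $c$ and $C$ are absolute, and $t$ is small in terms of $N$ and $\alpha$. In particular, $f_t$ is smooth and log-concave. The choice of $x_0$ gives $\int|h-Q|\phi\ge\|\eta\|$ for every $Q$. Hence (A14) yields
$$
D(f_t)\ge ct\log N.\tag{A15}
$$

Fix $\mu>0$ and let $u(x)=\{h(x-\mu)-h(x)\}/\mu$. This function is supported in $[x_0,N+\mu]$, and $(1+\mu)|u|$ is bounded in terms of $N$ alone. For a suitable $k$,
$$
\log\{P_\mu(x,y)/(kP_0(x,y))\}=\mu\{x+y-s_\alpha+tu(x)+tu(y)\}.
$$
By symmetry, it suffices to bound the contribution to (1) from the set $|u(x)|\ge|u(y)|$. At every contributing point of this set,
$$
|x+y-s_\alpha|\le2t|u(x)|,\qquad|P_\mu-kP_0|\le C\mu t|u(x)|\,\phi(x-\mu)\phi(y-\mu).
$$
As $t\to0$, the threshold $s_\alpha$ tends to its normal value, which is nonpositive because $\alpha\ge1/2$. So $y\le-x+1/N$ at these points, uniformly in $\mu$. Since $1\le x\le N+\mu$, it follows that
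$$
\phi(x-\mu)\phi(y-\mu)\le e^{1+\mu}\phi(x-\mu)\phi(x+\mu)=e^{1+\mu-\mu^2}\phi(x)^2 .
$$
Integrating first in $y$ gives
$$
\beta^*(\mu)-\beta(\mu)\le Ct^2e^{\mu-\mu^2}\,\mu\int u^2\phi^2 .
$$

Next,
$$\mu\,(u\phi)(x+\mu)=\eta(x)-\eta(x+\mu)-\eta(x)(1-e^{-\mu x-\mu^2/2}).$$
Using $(1-e^{-w})^2\le w$ for $w\ge0$, we obtain
$$
\mu\int u^2\phi^2\le2\mu\int(\eta')^2+\int(2x+\mu)\eta^2\le C(1+\mu)\log N .
$$
Therefore $\Delta_{2,\alpha}(f_t)\le Ct^2\log N$. Take $t=\varepsilon/(c\log N)$, with $c$ as in (A15). Then
$$
\limsup_{\varepsilon\to0}\Psi_{2,\alpha}(\varepsilon)/\varepsilon^2\le C/\log N .
$$
Letting $N\to\infty$ completes the proof. ∎

### Proof of Proposition 4

For $n\ge3$, apply Proposition 1. For $n=2$, the blocks are single observations. If $\Delta_{2,\alpha}(f)\to0$ along a sequence with $D(f)\ge\varepsilon$, then Lemma 2 and (A2) give a subsequence with $D(f)\to0$, a contradiction. Finally, the normal family is closed in $L^1$, so $D(f)=0$ only when $f$ is normal. ∎
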